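# DEEP $Q$-LEARNING WITH REGULARIZATION CONVERGES WITHOUT ASSUMING CONVERGENT FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularizing the final layer of a deep $Q$-learning architecture is known to make that layer converge, provided that the features converge. We remove this proviso. We train all layers of a smooth network with the $Q$-learning semi-gradient and tie the hidden parameters to an anchor, which slides whenever the regularizing force reaches a level $\eta$. All parameters converge with probability 1 once the final-layer regularization $\xi$ exceeds $C\gamma/\eta$, where $\gamma$ is the discount factor and $C$ has no explicit dependence on the number of parameters. No target network, over-parameterization or separation of time-scales is needed, and no force of smaller order can guarantee convergence. We also prove convergence under ordinary weight decay towards a random anchor, with a threshold whose logarithm is optimal up to a constant factor. Finally, for the final layer alone we find the exact worst-case threshold. It lowers the known requirement from $\xi>\gamma/\sigma$ to $\xi>\gamma/\sqrt\sigma$, where $\sigma$ bounds the feature covariance from below.

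## 1 INTRODUCTION

$Q$-learning (Watkins & Dayan, 1992) estimates optimal action values by moving each prediction towards a target built from other predictions. With neural networks (Mnih et al., 2015), this single error signal trains both the hidden layers, which compute features, and the final linear layer, which combines them. The update is generally not a gradient, and it can diverge with linear (Baird, 1995) and non-linear (Tsitsiklis & Van Roy, 1997) approximators.

Regularization restores convergence for fixed features (Zhang et al., 2021; Lim & Lee, 2024). The paper *$Q$-learning with regularization converges with non-linear non-stationary features*, cited here as [QR], extends this to changing features. Its main theorem states that the final layer converges if the samples are i.i.d., $\xi>\gamma/\sigma$, and the hidden parameters move on a slower time-scale and converge. To meet the last hypothesis, [QR] trains the features by gradient descent on a separate loss. This leaves open the usual case, in which the features follow the $Q$-learning semi-gradient.

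In Section 3, we keep the algorithm of [QR] and find its exact worst-case threshold. Above the threshold, the final layer tracks its fixed point even if the features never converge. The result allows singular covariances and Markovian data, and it needs no projection.

In Section 4, we train the hidden layers by the semi-gradient too. With a sliding anchor, a regularizing force of order $\gamma/\xi$ makes the whole network converge. With a fixed anchor and $D$ hidden parameters, arbitrarily weak weight decay gives convergence for all but a fraction $C^D\gamma/\xi$ of anchors. A four-state example shows that the order $\gamma/\xi$ and the exponential dependence on $D$ are both necessary.

Convergence of the features thus becomes a conclusion instead of a hypothesis. The results hold from every initialization, and the underlying regression problem may have any number of local minima.

## 2 BACKGROUND

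We consider a Markov decision process with finite state and action sets, rewards in $[-r_{\max},r_{\max}]$ with $r_{\max}>0$, and discount factor $\gamma\in(0,1)$. For $\kappa\in(0,1)$, the Bellman operator
$$(\mathcal T_\kappa Q)(x,a)=\mathbb E\big[R+\kappa\max_{a'}Q(X',a')\mid x,a\big]$$
is a $\kappa$-contraction in the maximum norm. Its fixed point is $Q^*_\kappa$, and $Q^*=Q^*_\gamma$.

The network has hidden parameters $u\in\mathbb R^D$, features $\phi_u(x,a)\in\mathbb R^K$ and final parameters $v\in\mathbb R^K$. Its output is
$$Q_{v,u}(x,a)=\phi_u(x,a)\cdot\mathrm{Proj}_\rho(v),$$
where $\mathrm{Proj}_\rho$ projects onto the centered ball of radius $\rho$. We allow $\rho=\infty$.

The learner observes transitions $\zeta_t=(x_t,a_t,r_t,x'_t)$. The history $\mathcal F_t$ contains the earlier transitions and the parameters at time $t$. Given $\mathcal F_t$ and $(x_t,a_t)$, the pair $(r_t,x'_t)$ is drawn from the process. Expectations of functions of a transition are taken with $(X,A)$ drawn from the data distribution $\mu$.

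Norms are Euclidean or operator norms, and $\|\phi-\phi'\|=\max_{x,a}\|\phi(x,a)-\phi'(x,a)\|$. Learning rates are deterministic and positive, with infinite sum and finite sum of squares. The constant $C$ may change from line to line.

## 3 LEARNING WITH NON-CONVERGENT FEATURES

We use the final-layer update of [QR] throughout.

**Definition 1.** For $\xi>0$ and $\epsilon\ge0$, the final parameters follow
$$v_{t+1}=v_t+\alpha_t\big(\delta_t\,\phi_{u_t}(x_t,a_t)-\epsilon v_t\big),\qquad \delta_t=r_t+\gamma\max_{a'}Q_{v_t,u_t}(x'_t,a')-\xi Q_{v_t,u_t}(x_t,a_t).$$

**Assumption 1.**

(i) The data are of one of two kinds. In the *independent case*, $(x_t,a_t)\sim\mu$ independently of $\mathcal F_t$. In the *trajectory case*, $x_{t+1}=x'_t$, actions come from a fixed policy with an irreducible state chain, $\mu$ is the stationary state-action distribution, and learning rates are non-increasing.

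(ii) For all $u,x,a$, we have $\|\phi_u(x,a)\|\le1$ and $\Sigma_u:=\mathbb E[\phi_u\phi_u^T]\succeq\sigma I$, where $\sigma\in[0,1]$.

In this section the hidden parameters may follow any adapted rule. We call the features *slow* if, for every $T$,
$$\max\Big\{\|\phi_{u_k}-\phi_{u_t}\|:k\le t,\ \textstyle\sum_{j=k}^{t-1}\alpha_j\le T\Big\}\to0\quad\text{as }t\to\infty.$$
Convergent features are slow, whatever their learning rate. So are features whose increments are $o(\alpha_t)$.

Let $f_u(v)$ be the expected update direction in Definition 1 without projection, and set
$$m=\min_{\sqrt\sigma\le s\le1}\big(\xi s^2-\gamma s+\epsilon\big).$$

**Theorem 1.** *Suppose that Assumption 1 holds, $m>0$ and $\rho>r_{\max}/m$. In the trajectory case, suppose also that $\sum_t\alpha_t\|\phi_{u_{t+1}}-\phi_{u_t}\|<\infty$ w.p.1. Then $f_u$ has a unique zero $v^*(u)$, which is Lipschitz in $\phi_u$, and the following hold w.p.1.*

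(a) *$\limsup_t\|v_t\|\le r_{\max}/m$, so the projection is eventually inactive.*

(b) *On the event that the features are slow, $v_t-v^*(u_t)\to0$.*

*Conversely, if $m\le0$, the unprojected scheme diverges on some instance with fixed features that satisfies Assumption 1.*

We first compare the hypotheses with those of [QR], which requires $0<\epsilon<\xi\sigma-\gamma$ and $\rho>r_{\max}/(\xi\sigma-\gamma-\epsilon)$. Since $m\ge\xi\sigma-\gamma+\epsilon$, Theorem 1 contains its main theorem. The condition $m>0$ already holds if $\xi>\gamma/\sqrt\sigma$, for any $\epsilon\ge0$. It also holds if $4\xi\epsilon>\gamma^2$, even when $\sigma=0$.

We control the noise by the standard Poisson equation method (Benveniste et al., 1990).

**Lemma 1.** *Let $c_t$ be learning rates. Let $H_t$ be $\mathcal F_t$-measurable functions of a transition, with means $\bar H_t$ under $\mu$ and $\sup_t\|H_t\|_\infty<\infty$ w.p.1. In the trajectory case, suppose that $\sum_tc_t\|H_{t+1}-H_t\|_\infty<\infty$ w.p.1. Then $\sum_tc_t(H_t(\zeta_t)-\bar H_t)$ converges w.p.1.*

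*Proof.* The series $\sum_tc_t(H_t(\zeta_t)-\mathbb E[H_t(\zeta_t)\mid\mathcal F_t])$ has summable conditional variances, so it converges. This settles the independent case.

In the trajectory case, the conditional mean is a function $h_t(x_t)$ of the state. Let $P$ be the state transition matrix. By irreducibility, $\hat h_t-P\hat h_t=h_t-\bar H_t$ has a solution $\hat h_t$ given by a fixed linear map of $h_t$. Then
$$h_t(x_t)-\bar H_t=[\hat h_t(x_{t+1})-P\hat h_t(x_t)]+[\hat h_t(x_t)-\hat h_{t+1}(x_{t+1})]+[(\hat h_{t+1}-\hat h_t)(x_{t+1})].$$
After multiplication by $c_t$, the first series converges as a martingale, the second by Dirichlet's test, and the third absolutely. □

Adding the tail of such a series to an iterate changes the iterate by $o(1)$ and replaces its sampled update by the expected one. We call the result the *denoised* iterate.

*Proof of Theorem 1.* For $z\ne0$, put $s^2=z^T\Sigma_uz/\|z\|^2\in[\sigma,1]$. Changing $v$ by $z$ changes the maximum over actions by at most $\|z\|$. Since $\mathbb E|\phi_u\cdot z|\le s\|z\|$,
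$$z\cdot\big(f_u(v+z)-f_u(v)\big)\le(\gamma s-\xi s^2-\epsilon)\|z\|^2\le-m\|z\|^2.\tag{1}$$
The maps $f_u$ are uniformly Lipschitz. Hence, for small $\alpha$, the map $v\mapsto v+\alpha f_u(v)$ contracts by the factor $1-m\alpha/2$, and $f_u$ has a unique zero. Equation 1 also gives $\|v^*(u)\|\le r_{\max}/m$ and
$$\|v^*(u)-v^*(u')\|\le\|f_u(v^*(u'))\|/m\le C\|\phi_u-\phi_{u'}\|.$$

For (a), let $\psi(v)=\frac12\log(1+\|v\|^2)$, and let $U_t(\zeta)$ be the update direction at time $t$ for the transition $\zeta$. We have $\|U_t\|_\infty\le C(1+\|v_t\|)$ and $\|\nabla^2\psi(v)\|\le(1+\|v\|^2)^{-1}$. Thus $H_t=\nabla\psi(v_t)\cdot U_t$ is uniformly bounded and, for large $t$,
$$\psi(v_{t+1})\le\psi(v_t)+\alpha_tH_t(\zeta_t)+C\alpha_t^2,\qquad\|H_{t+1}-H_t\|_\infty\le C\big(\alpha_t+\|\phi_{u_{t+1}}-\phi_{u_t}\|\big).$$
With $p=\mathrm{Proj}_\rho(v_t)$, the mean of $U_t$ is $f_{u_t}(p)-\epsilon(v_t-p)$. Equation 1 therefore yields
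$$\bar H_t\le\frac{\|v_t\|\,\big(r_{\max}-m\min\{\|v_t\|,\rho\}\big)}{1+\|v_t\|^2}.$$
By Lemma 1, there is a sequence $y_t=\psi(v_t)+o(1)$ with $y_{t+1}\le y_t+\alpha_t\bar H_t$.

Let $y^*$ be the value of $\psi$ at radius $r_{\max}/m$, and fix $b>0$. Eventually $y_t$ rises by at most $b$ per step and decreases whenever it exceeds $y^*+b$, so it is bounded. Each such decrease is then at least a fixed multiple of $\alpha_t$. Hence $y_t$ falls below $y^*+b$ and afterwards stays below $y^*+2b$. This proves (a).

For (b), Lemma 1 now applies to $U_t$, and the denoised iterates eventually satisfy $\tilde v_{t+1}=\tilde v_t+\alpha_tf_{u_t}(v_t)$. Fix $T$, and let $k$ be the first index with $\sum_{j=k}^{t-1}\alpha_j\le T$. For slow features, $f_{u_j}(v_j)=f_{u_t}(\tilde v_j)+o(1)$ uniformly over $k\le j<t$. Iterating the contraction from $k$ to $t$ gives
$$\limsup_t\|v_t-v^*(u_t)\|\le2e^{-mT/2}r_{\max}/m.$$
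Letting $T\to\infty$ proves (b).

For the converse, let $s$ attain the minimum that defines $m$. It is positive because $\gamma>0$. Take one action and two states with scalar features $s$ and $1$. Both states lead to the second with reward $r_{\max}$, and $\mu$ samples the first. Then $v_{t+1}=v_t+\alpha_t(r_{\max}s-mv_t)$. If $m\le0$, this tends to infinity from $v_0=0$. □

We next bound the error of the solution. We use the rescaled function $\hat Q_u=\xi Q_{v^*(u),u}$, which has the same greedy policies. Define
$$\kappa=\gamma/\xi,\qquad A_u=\Sigma_u+(\epsilon/\xi)I,\qquad\Pi_uQ=\phi_u^TA_u^{-1}\mathbb E[\phi_uQ].$$

**Theorem 2.** *Under the conditions of Theorem 1 with $\xi\ge1$, the number $q=\max_{\sqrt\sigma\le s\le1}\gamma s/(\xi s^2+\epsilon)$ is less than 1, and*
$$\|Q^*-\hat Q_u\|_\infty\le\frac{\|Q^*_\kappa-\Pi_uQ^*_\kappa\|_\infty}{1-q}+\frac{\gamma r_{\max}(\xi-1)}{(1-\gamma)(\xi-\gamma)}.$$

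The first term measures the quality of the features. The second is the cost of $\xi$, which in effect lowers the discount factor from $\gamma$ to $\kappa$.

*Proof.* The inequality $q<1$ restates $m>0$, and $f_u(v^*(u))=0$ gives $\hat Q_u=\Pi_u\mathcal T_\kappa\hat Q_u$. By Cauchy–Schwarz,
$$\|\Pi_uQ\|_\infty\le\|A_u^{-1}\Sigma_uA_u^{-1}\|^{1/2}\|Q\|_\infty\le(q/\kappa)\|Q\|_\infty.$$
Hence $\|\hat Q_u-Q^*_\kappa\|_\infty\le q\|\hat Q_u-Q^*_\kappa\|_\infty+\|\Pi_uQ^*_\kappa-Q^*_\kappa\|_\infty$. Finally, $\|Q^*-Q^*_\kappa\|_\infty\le r_{\max}\sum_n(\gamma^n-\kappa^n)$, which equals the second term. □

## 4 LEARNING FEATURES WITH THE SEMI-GRADIENT

We now backpropagate the same error $\delta_t$ through the hidden layers.

**Definition 2.** For $\lambda>0$ and $\eta\in(0,\infty]$, the hidden parameters follow
$$u_{t+1}=u_t+\beta_t\big(\xi\delta_t\nabla_uQ_{v_t,u_t}(x_t,a_t)-\lambda(u_t-\bar u_t)\big).$$
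The anchor $\bar u_{t+1}$ is the point nearest to $\bar u_t$ in the closed ball of radius $\eta/\lambda$ around $u_{t+1}$.

If $\eta<\infty$, we start from $\bar u_0=u_0$. The anchor then *slides*, and the regularizing force $\lambda(\bar u_t-u_t)$ never exceeds $\eta$ in norm. If $\eta=\infty$, the anchor is *fixed* and the regularizer is weight decay towards it.

**Assumption 2.**

(i) The Jacobian of $u\mapsto\phi_u(x,a)$ is bounded by $L$ and is $L$-Lipschitz.

(ii) We have $\epsilon\le\xi$ and $\sigma+\epsilon/\xi\ge\omega$ for some $\omega\in(0,1]$.

(iii) The ratio $\beta_t/(\xi\alpha_t)$ has a limit in $[0,1]$.

(iv) We have $\rho>2r_{\max}/(\omega\xi)$, with $\rho<\infty$ in the trajectory case.

A smooth network of any depth satisfies (i), for some $L$, if its weights are passed through a smooth bounded map such as a scaled $\tanh$. Condition (ii) allows singular features if $\epsilon=\omega\xi$. Condition (iii) includes two time-scales and, for $\xi\ge1$, a common learning rate $\beta_t=\alpha_t$.

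The proofs use the variables $\theta=\xi v$ and $\tilde\alpha_t=\xi\alpha_t$, and the loss
$$\ell(\theta,u)=\tfrac12\mathbb E\big[(R-\phi_u\cdot\theta)^2\big]+\tfrac{\epsilon}{2\xi}\|\theta\|^2.$$
Without projection, the expected final-layer direction $f$ and the expected hidden-layer semi-gradient $g$ are
$$f=-\nabla_\theta\ell+\kappa G_1,\qquad g=-\nabla_u\ell+\kappa G_2,\tag{2}$$
where
$$(G_1,G_2)=\mathbb E\Big[\max_{a'}\big(\phi_u(X',a')\cdot\theta\big)\,\nabla_{(\theta,u)}\big(\phi_u(X,A)\cdot\theta\big)\Big].$$

We record three facts, valid for $\kappa\le\omega/2$. Constants now depend only on $r_{\max}$, $L$ and $\omega$, unless stated otherwise.

First, $m/\xi\ge\omega/2$. By Theorem 1(a), eventually $\|\theta_t\|\le2r_{\max}/\omega+1$ and the projection is inactive. The sampled semi-gradients are then bounded. With a fixed anchor, $u_t$ is bounded too, since $u_{t+1}-\bar u=(1-\lambda\beta_t)(u_t-\bar u)+O(\beta_t)$. In the trajectory case, $\rho<\infty$ bounds the semi-gradients from the outset. This gives $\|u_{t+1}-u_t\|=O(\beta_t)$, and hence the summability that Theorem 1 requires.

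Second, for $\|\theta\|\le C$, the maps $\nabla\ell$, $G_1$ and $G_2$ are bounded by $C$ and are $C$-Lipschitz. Moreover, $G_1$ is 1-Lipschitz in $\theta$. The fixed point $\theta^*(u)=\xi v^*(u)$ and the minimizer $\theta^\circ(u)=A_u^{-1}\mathbb E[R\phi_u]$ of $\ell(\cdot,u)$ are also bounded and $C$-Lipschitz. With $J(u)=\ell(\theta^\circ(u),u)$,
$$\ell(\theta,u)=J(u)+\tfrac12(\theta-\theta^\circ(u))^TA_u(\theta-\theta^\circ(u)),\qquad\nabla J(u)=\nabla_u\ell(\theta^\circ(u),u),\tag{3}$$
and $\omega I\preceq A_u\preceq2I$.

Third, Lemma 1 gives denoised iterates $\tilde\theta_t=\theta_t+o(1)$ and $\tilde u_t=u_t+o(1)$ that eventually satisfy
$$\tilde\theta_{t+1}=\tilde\theta_t+\tilde\alpha_tf(\theta_t,u_t),\qquad\tilde u_{t+1}=\tilde u_t+\beta_t\big(g(\theta_t,u_t)-\lambda(u_t-\bar u_t)\big).\tag{4}$$
The next two proofs work on a sample path where these facts hold.

### 4.1 SLIDING ANCHOR

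**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C_0=C_0(r_{\max},L,\omega)$ such that, if*
$$0<\eta\le1,\qquad\lambda\ge C_0,\qquad\xi\ge C_0\gamma/\eta,$$
*then $(v_t,u_t,\bar u_t)$ converges w.p.1 from every initialization. The limit $(v_\infty,u_\infty)$ satisfies*
$$v_\infty=v^*(u_\infty),\qquad\|g(\xi v_\infty,u_\infty)\|\le\eta.$$

The limit solves the final-layer equation exactly and the unregularized hidden-layer equation to accuracy $\eta$. A large $\lambda$ does not confine the features near their initialization, because the anchor follows them.

*Proof.* Put $s=\eta/\lambda$ and $w_t=u_t-\bar u_t$. Then $\|w_t\|\le s$ and $s+\kappa\le2\eta/C_0$. Call $t$ a *sliding time* if $\bar u_t\ne\bar u_{t-1}$. At such a time $\|w_t\|=s$, and the anchor has moved in the direction $n_t=w_t/s$ by at most $\|u_t-u_{t-1}\|$.

*Step 1: the anchor slides only along the expected semi-gradient.* We claim that, along sliding times,
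$$n_t\cdot g(\theta_t,u_t)\ge\eta-o(1).\tag{5}$$
Fix a small $T>0$, and let $k$ be the first index with $\sum_{j=k}^{t-1}\beta_j\le T$. On $[k,t]$, the sequences $u_j$ and $w_j$ vary by $O(T)$. The sequence $\theta_j$ varies by $O(T)+o(1)$. This is immediate if the limit in Assumption 2(iii) is positive, and it follows from Theorem 1(b) if that limit is zero. The implied constants do not depend on $t$ or $T$.

For small $T$ and large $t$, we thus have $n_t\cdot w_j\ge0$ on $[k,t]$, so $n_t\cdot(\bar u_t-\bar u_k)\ge0$. Also $n_t\cdot(w_t-w_k)\ge0$, because $\|w_k\|\le s$. Adding these inequalities and using equation 4,
$$0\le n_t\cdot(u_t-u_k)=T\big(n_t\cdot g(\theta_t,u_t)-\eta\big)+O(T^2)+o(1).$$
Dividing by $T$, then letting $t\to\infty$ and $T\to0$, proves equation 5.

*Step 2: the anchor travels a finite distance.* Let $h=C_1(s+\kappa)$ for a large constant $C_1$, and define
$$V(\theta,u)=\max\{\ell(\theta,u),\,J(u)+h^2\}\ge0.$$
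We pass from $V(\tilde\theta_{t-1},\bar u_{t-1})$ to $V(\tilde\theta_t,\bar u_t)$ by changing one argument at a time.

For large $t$, changing the first argument does not increase $V$. This is clear if the second entry of the maximum is active afterwards. Otherwise, $\ell-J\ge h^2/2$ before the step, so $\|\nabla_\theta\ell\|\ge\sqrt\omega\,h$ there by equation 3. By equations 2 and 4, the step direction differs from $-\nabla_\theta\ell(\tilde\theta_{t-1},\bar u_{t-1})$ by at most $C(s+\kappa)+o(1)$. For large $C_1$, this is below $\sqrt\omega\,h/2$. Thus $\ell$ decreases once the learning rate is small.

The second argument changes only at sliding times, along a segment within $s+o(1)$ of $u_t$. On this segment, equations 2 and 5 give
$$n_t\cdot\nabla_u\ell(\tilde\theta_t,\cdot)\le-\eta+C(s+\kappa)+o(1).$$
Wherever the second entry of the maximum is active, equation 3 gives $\|\nabla J-\nabla_u\ell\|\le Ch$. For large $C_0$, every active entry therefore has derivative at most $-\eta/2$ along the segment. Hence, eventually,
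$$V(\tilde\theta_t,\bar u_t)\le V(\tilde\theta_{t-1},\bar u_{t-1})-\tfrac\eta2\|\bar u_t-\bar u_{t-1}\|.$$
The path of the anchor has finite length, so $\bar u_t$ has a limit $\bar u_\infty$.

*Step 3: the parameters converge.* For large $C_0$, the map $u\mapsto\bar u_\infty+g(\theta^*(u),u)/\lambda$ is a contraction. Let $u_\infty$ be its fixed point and $\theta_\infty=\theta^*(u_\infty)$. The numbers $a=\limsup\|\theta_t-\theta_\infty\|$ and $b=\limsup\|u_t-u_\infty\|$ are finite. Equations 1 and 4 give
$$\|\tilde\theta_{t+1}-\theta_\infty\|\le(1-\omega\tilde\alpha_t/4)\|\tilde\theta_t-\theta_\infty\|+\tilde\alpha_t\big(Cb+o(1)\big),$$
$$\|\tilde u_{t+1}-u_\infty\|\le(1-\lambda\beta_t)\|\tilde u_t-u_\infty\|+\beta_t\big(C(a+b)+o(1)\big).$$
Thus $a\le Cb$ and $b\le C(a+b)/\lambda$, which forces $a=b=0$ for large $C_0$. Finally, $\|g(\theta_\infty,u_\infty)\|=\lambda\|u_\infty-\bar u_\infty\|\le\eta$. □

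### 4.2 FIXED ANCHOR

We next consider weight decay of arbitrary strength $\lambda>0$ towards a fixed anchor $\bar u$. For example, $\bar u$ may be the random initialization of the hidden layers. In this subsection, constants may also depend on $\lambda$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and let $\eta=\infty$ and $\tau>0$. There is a constant $C_2=C_2(r_{\max},L,\omega,\lambda,\tau)$ with the following property. For all anchors in the centered ball of radius $\tau$, outside a set of relative volume at most $C_2^D\gamma/\xi$, the iterates $(v_t,u_t)$ converge w.p.1 from every initialization. The limit satisfies*
$$v_\infty=v^*(u_\infty),\qquad g(\xi v_\infty,u_\infty)=\lambda(u_\infty-\bar u).$$

The proof shows that a non-convergent run requires many approximate equilibria, and that few anchors have so many. We may assume that $\kappa$ is below any fixed constant, since otherwise the volume bound is trivial. Define
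$$\Psi(u)=u-g(\theta^*(u),u)/\lambda,\qquad Z_s(\bar u)=\{u:\|\Psi(u)-\bar u\|\le s\}.$$
The map $\Psi$ does not depend on the anchor.

**Lemma 2.** *If $u_t$ does not converge, then for some $s>0$ the set $Z_s(\bar u)$ contains at least $1/(C\kappa)$ points at mutual distance at least $s$.*

*Proof.* We use the denoised iterates and drop their tildes. Write $\hat g=g-\lambda(u-\bar u)$ and
$$\dot u_t=(u_{t+1}-u_t)/\beta_t=\hat g(\theta_t,u_t)+o(1).$$
Let $d>0$ be the diameter of the limit set of $u_t$, attained at points $u'$ and $u''$. Put $h=\kappa d$. Eventually $\|u_t-u'\|\le2d$.

*Step 1: an approximate potential.* By equation 2,
$$\Delta(u):=\theta^*(u)-\theta^\circ(u)=\kappa A_u^{-1}G_1(\theta^*(u),u),$$
so $\Delta$ is bounded by $C\kappa$ and is $C\kappa$-Lipschitz. Define
$$\Gamma(\theta,u)=g(\theta,u)+\nabla_u\ell(\theta-\Delta(u),u),$$
where $\nabla_u$ acts only on the second argument of $\ell$. The map $\nabla_u\ell$ is a quadratic polynomial in $\theta$, with coefficients that are bounded and Lipschitz in $u$. After expansion and cancellation, each term of $\Gamma$ is a product of bounded Lipschitz factors, one of which is $\kappa$ or $\Delta$. Hence $\Gamma$ is $C\kappa$-Lipschitz.

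Let $\Gamma'=\Gamma(\theta^*(u'),u')$ and $e=\theta-\theta^*(u)$, and set
$$\tilde J(u)=J(u)+\tfrac\lambda2\|u-\bar u\|^2-\Gamma'\cdot u,\qquad E(\theta,u)=\tfrac12e^TA_ue,\qquad W=\tilde J+E.$$
For $\|u-u'\|\le2d$, we have $\|\Gamma-\Gamma'\|\le C(h+\kappa\|e\|)$. At $e=0$, this and equation 3 give
$$\|\nabla\tilde J(u)+\hat g(\theta^*(u),u)\|\le Ch.\tag{6}$$
Equation 3 also gives $J+E=\ell(\theta-\Delta(u),u)$ and $\nabla_\theta\ell(\theta-\Delta(u),u)=A_ue$. A first-order expansion of $\ell$ therefore yields
$$W(\theta,u+z)-W(\theta,u)\le-\hat g(\theta,u)\cdot z+C(h+\kappa\|e\|)\|z\|+C\|z\|^2.$$
For the final layer, since $\kappa\le\omega/2$,
$$\nabla_\theta W\cdot f\le-\|A_ue\|^2+\kappa\|A_ue\|\|e\|\le-\tfrac12\omega^2\|e\|^2.$$
Taking the step in $\theta$ and then the step in $u$, we obtain
$$W_{t+1}-W_t\le-\tilde\alpha_t\big(\tfrac12\omega^2\|e_t\|^2-o(1)\big)+\beta_t\big(-\|\dot u_t\|^2+C(h+\kappa\|e_t\|)\|\dot u_t\|+o(1)\big).\tag{7}$$

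*Step 2: descent away from approximate equilibria.* Set $V_t=\tilde J(u_t)+\max\{E_t,h^2\}$ and $q_t=\|e_t\|+\|\dot u_t\|$. We claim that, for large $t$,
$$V_{t+1}-V_t\le\beta_t\big(Ch^2-q_t^2/C\big).\tag{8}$$

Suppose first that $E_{t+1}\ge h^2$. Then $V_{t+1}-V_t\le W_{t+1}-W_t$ and $\|e_t\|^2\ge h^2/2$. Since eventually $\beta_t\le2\tilde\alpha_t$, the first term in equation 7 is at most $-\beta_t\omega^2\|e_t\|^2/8$. For small $\kappa$, Young's inequality gives equation 8.

Suppose instead that $E_{t+1}<h^2$. Then $\|e_t\|\le Ch$ and $V_{t+1}-V_t\le\tilde J(u_{t+1})-\tilde J(u_t)$. By equation 6, this is at most $\beta_t(-\|\dot u_t\|^2+Ch\|\dot u_t\|+o(1))$, and equation 8 follows again.

Now define
$$\mathrm{cost}(k,t)=V_t-V_k+h\|u_t-u_k\|,$$
which satisfies the triangle inequality. Call $t$ *idle* if $q_t\le C_3h$. By equation 8, we can choose $C_3$ so that $\mathrm{cost}(t,t+1)\le0$ at all late times that are not idle.

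*Step 3: counting.* At late idle times, $\|\hat g(\theta^*(u_t),u_t)\|\le Ch$. Hence $u_t\in Z_s(\bar u)$, where $s$ is a constant multiple of $h$. Choose a maximal $s$-separated subset of the bounded set $Z_s(\bar u)$, and let $N$ be its size. Assign each late idle time $t$ to one of its points within distance $s$ of $u_t$.

If $j$ and $j'$ are assigned to the same point, then $\mathrm{cost}(j,j')\le Ch^2$. Indeed, $\|u_j-u_{j'}\|\le2s$, the Lipschitz gradient $\nabla\tilde J$ has norm at most $Ch$ at $u_j$ by equation 6, and $E_{j'}\le Ch^2$. Also $\mathrm{cost}(t,t+1)\le h^2$ at all late times, because the steps vanish.

To bound $\mathrm{cost}(k,t)$ for late $k<t$, we walk from $k$ to $t$. At a time that is not idle, we advance one step. At an idle time, we jump to the last time before $t$ assigned to the same point, and then advance one step. Each point is used at most once, so $\mathrm{cost}(k,t)\le CNh^2$.

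Since $V_t$ is bounded, we can choose $k<t<k'$ tending to infinity such that $u_k,u_{k'}\to u'$, $u_t\to u''$ and $V_{k'}-V_k\to0$. Then $\mathrm{cost}(k,t)+\mathrm{cost}(t,k')\to2hd$. Therefore $d\le CNh=CN\kappa d$. □

*Proof of Theorem 4.* Let $n=1/(C\kappa)$ be the number in Lemma 2. Call an anchor *exceptional* if some $Z_s(\bar u)$ contains at least $n$ points that are $s$-separated. For any other anchor, $u_t$ converges. Theorem 1(b) then gives convergence of $v_t$, and equation 4 with $\sum_t\beta_t=\infty$ gives the equation for the limit.

It remains to bound the volume of the exceptional anchors. Choose constants $B$ and $\Lambda\ge1$ such that $\|\Psi(u)-u\|\le B$ and $\Psi$ is $\Lambda$-Lipschitz. We may assume $n>5^D$, since otherwise the bound is trivial. If $s\ge B$, then $Z_s(\bar u)$ lies in a ball of radius $2s$ and has at most $5^D$ separated points. Hence each exceptional anchor has a witness $s<B$.

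The open balls of radius $s/2$ around its separated points are disjoint and lie within distance $\tau+3B$ of the origin. The map $\Psi$ sends them into the ball of radius $2\Lambda s$ around $\bar u$. By the Vitali covering lemma, the latter balls have a countable disjoint subfamily, with radii $2\Lambda s_i$, whose fivefold enlargements cover the exceptional anchors. Their preimages under $\Psi$ are disjoint, so
$$n\sum_i(s_i/2)^D\le(\tau+3B)^D.$$
The cover therefore has relative volume at most
$$\sum_i(10\Lambda s_i/\tau)^D\le\big(20\Lambda(1+3B/\tau)\big)^D/n\le C_2^D\kappa.\qquad\square$$

### 4.3 FOUR-STATE EXAMPLE

We finish with lower bounds for both schemes. We say that learning *fails* if, for some initialization and some learning rates allowed by Assumption 2, the $Q$-values do not converge with probability at least $1/2$.

**Theorem 5.** *Let $\kappa=\gamma/\xi\le1/18$, $\epsilon=0$ and $\rho=\infty$. The following hold on a four-state, one-action problem with independent on-policy data. The networks satisfy Assumptions 1 and 2 with $K=r_{\max}=1$, $\sigma=\omega=1/9$ and an absolute constant $L$.*

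(a) *There is a network with $D=2$, independent of $\xi$, on which learning fails whenever the regularizing term in Definition 2 is replaced by any adapted force of norm at most $\kappa/40$.*

(b) *For each $D\ge2$ and each $\kappa$, there is a network on which the fixed-anchor scheme with $\lambda=1/100$ fails for a fraction at least $\min\{1,2^D\kappa^2/36\}$ of the anchors in the unit ball.*

By (a), regularizing only the final layer is insufficient however large $\xi$ is, and the force in Theorem 3 has optimal order. By (b) and Theorem 4, a small failure fraction $p$ requires $\xi/\gamma\ge2^{D/2}/(6\sqrt p)$ in the worst case, while $\xi/\gamma\ge C_2^D/p$ suffices. Both bounds have logarithm of order $D+\log(1/p)$.

*Proof.* The states are $j\in\mathbb Z/4\mathbb Z$. State $j$ leads to $j+1$ with reward 1, and $\mu$ is uniform. Let $\nu_j\in\mathbb R^2$ be the unit vector at angle $j\pi/2$.

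*The network.* Write $u=(z,y)\in\mathbb R^2\times\mathbb R^{D-2}$. By a volume argument, the unit ball of $\mathbb R^{D-2}$ contains $M=2^{D-2}$ points $y_i$ at mutual distance at least $1/2$. Put
$$d_i(u)^2=(\|z\|-1)^2+\|y-y_i\|^2.$$
Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,1/64]$ and to 0 beyond $1/25$. For points $b_i$ in the unit disc, define
$$F(u)=\tfrac14+\sum_i\chi(d_i^2)\big(d_i^2+b_i\cdot z/100\big).$$
The summands have disjoint supports. Hence $F\in[1/5,1/3]$, and its first two derivatives are bounded by absolute constants. Take a smooth map $n(z)$ with $\|n\|\le1$ and $n=z/\|z\|$ for $\|z\|\ge1/2$. The feature is
$$\phi_u(j)=\big(\sqrt{1-2F}+2\sqrt F\,\nu_j\cdot n\big)/\sqrt3.$$
It satisfies $|\phi_u|\le1$ by Cauchy–Schwarz, and $\mathbb E[\phi_u^2]=(1-2F+2F\|n\|^2)/3\ge1/9$.

*The drift.* Consider the tube $d_i\le1/8$. Let $\vartheta$ be the polar angle of $z$, and let $n^\perp=\|z\|\nabla\vartheta$. Writing $\bar\phi=\sqrt{(1-2F)/3}$ and averaging over $j$, we find
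$$\mathbb E[\phi^2]=\tfrac13,\qquad\mathbb E[\phi\nabla\phi]=0,\qquad\mathbb E[\phi(j+1)\phi(j)]=\bar\phi^2,\qquad\mathbb E[\phi(j+1)\nabla\phi(j)]=\bar\phi\nabla\bar\phi-\tfrac23F\nabla\vartheta.$$
With $k=1-\kappa(1-2F)\in[1-\kappa,1]$, it follows that $\theta^*(u)=3\bar\phi/k$ and
$$k^2g(\theta^*(u),u)=-\nabla d_i^2-(b_i,0)/100-2\kappa F(1-2F)\nabla\vartheta.\tag{9}$$

Let $c_t$ be the regularizing force. We arrange that, in one of the tubes,
$$\|c_t\|\le3/100,\qquad\big|n^\perp\cdot\big(k^2c_t-(b_i,0)/100\big)\big|\le3\kappa/100.\tag{10}$$
For (a), take $b_1=0$. For (b), we have $c_t=(\bar u-u_t)/100$ and $n^\perp\cdot u_t=0$. Thus equation 10 holds if the $z$-component of $\bar u$ is within $\kappa$ of $b_i$. The unit disc is covered by at most $9/\kappa^2$ discs of radius $\kappa$ centered in it. We turn this cover into a partition and let the $b_i$ be the centers of the $M$ most likely cells, with repetitions if there are fewer cells. This captures a fraction at least $\min\{1,M\kappa^2/9\}$ of the anchors.

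The vector $\nabla d_i^2$ has norm $2d_i$ and is orthogonal to $\nabla\vartheta$. Moreover, $2F(1-2F)\ge2/9$ and $\|z\|\le9/8$. By equations 9 and 10, the total drift $\hat g=g(\theta^*(u),u)+c_t$ satisfies
$$\hat g\cdot\nabla d_i^2\le0\ \text{ if }d_i\ge1/16,\qquad\hat g\cdot\nabla\vartheta\le-\kappa/12.\tag{11}$$

*The stochastic iterates.* Start with $d_i(u_0)=0$ and $\theta_0=\theta^*(u_0)$. Take $\tilde\alpha_t=(t+t_0)^{-2/3}$ and $\beta_t=(t+t_0)^{-1}$. Put $e_t=\theta_t-\theta^*(u_t)$ and
$$Y_t=e_t^2+\max\{d_i(u_t)^2-1/256,\,0\}^2.$$
Stop when $|e_t|>1$ or $d_i>1/8$. Before stopping, equations 1 and 11 give
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-\tilde\alpha_te_t^2/C+C\beta_t|e_t|+C\tilde\alpha_t^2\le Y_t+C(t+t_0)^{-4/3}.$$
We have $Y_0=0$, and $Y_t$ exceeds a positive absolute constant upon stopping. The probability of stopping is therefore at most $Ct_0^{-1/3}$, which is below $1/2$ for large $t_0$.

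If the run never stops, then $e_t\to0$ by Theorem 1(b). Equation 11 and Lemma 1 then show that the accumulated angle $\vartheta_t$ tends to $-\infty$ with vanishing increments. Hence
$$Q_{v_t,u_t}(0)-Q_{v_t,u_t}(2)=4(\theta_t/\xi)\sqrt{F(u_t)/3}\,\cos\vartheta_t$$
oscillates with amplitude bounded away from zero. □

## 5 RELATED WORK

For fixed features, Melo et al. (2008) and Chen et al. (2019) prove convergence under conditions linking the features to the data. Equation 1 is a monotonicity estimate of the same type. Regularized variants are analyzed by Zhang et al. (2021), Lim & Lee (2024), Yang et al. (2026) and Lee & Lim (2026). These analyses do not train the features.

The closest work is [QR], from which we take the architecture and Definition 1. Carvalho et al. (2025) also treat non-stationary features that converge. Chung et al. (2019) earlier combined a fast linear layer with slow features trained on a surrogate loss. In Theorems 3 and 4, the features instead follow the bootstrapped error of the layer they feed.

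Guarantees for non-linear semi-gradient learning commonly use wide networks near their initialization (Cai et al., 2019; Xu & Gu, 2020; Ke et al., 2024), reversible chains (Ollivier, 2018), or well-conditioned over-parameterized models (Brandfonbrener & Bruna, 2020). Gallici et al. (2025) prove convergence when the Jacobian of the expected update is negative definite, and verify this for wide, normalized, regularized networks. Their ridge constant has the same form as the value $\gamma^2/4$ in Theorem 1 at $\xi=1$ and $\sigma=0$. Our results need no width condition and allow many distinct limits. Zap $Q$-learning (Chen et al., 2020) handles non-linear architectures with a matrix gain, under a non-degeneracy assumption.

Several of our tools come from other areas. The sliding anchor is the play operator of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989), and dry friction is a known way to obtain trajectories of finite length (Adly et al., 2006). Kumar et al. (2023) use weight decay towards the initialization in continual learning. Removing degeneracy by a random linear term goes back to Sard's theorem and its quantitative forms (Yomdin, 1983). Our volume estimate follows the proof of the Hardy–Littlewood maximal inequality. General results on biased gradient search (Tadić & Doucet, 2017) give convergence to a neighborhood of the critical set, whereas we obtain a single limit. The rotation in Theorem 5 is inspired by the spiral of Tsitsiklis & Van Roy (1997).

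## 6 CONCLUSION

We proved that regularized deep $Q$-learning converges when every layer follows the semi-gradient. A sliding anchor achieves this with a regularizing force of optimal order. A fixed random anchor achieves it with regularization exponential in the number of hidden parameters, which is unavoidable in the worst case. We also found the exact worst-case threshold for the final layer.

As in [QR], a large $\xi$ shortens the effective horizon, and the limiting features need not be globally optimal. Our results for the hidden layers also require smoothness, which excludes ReLU activations. Future work could treat non-smooth networks and close the gap between the dependences $p^{-1/2}$ and $p^{-1}$ in the fixed-anchor threshold.
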